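# THE MATRIX OF LIKELIHOOD RATIO BOUNDS FOR TWO-PARAMETER EXPONENTIAL AND MIXTURE FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rukhin's lower bound for the classification error involves the inverse of the matrix of essential infima of the pairwise likelihood ratios. For any number of distinct distributions with bounded likelihood ratios, we prove that all principal minors of this matrix are positive if the distributions lie in a two-parameter exponential or linear mixture family. The proof rests on an identity for nonsymmetric projective distances in the plane. With three or more parameters, such a family with generic compact convex support contains a subfamily whose matrix is singular.

*2020 Mathematics Subject Classification.* Primary 62C10; Secondary 15B48, 52A20, 53C65.

*Key words and phrases.* Classification problem, likelihood ratios, P-matrix, projective metric, Crofton formula.

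## 1. Introduction

Let $p_1,\dots,p_m$, $m\ge2$, be positive densities of distinct probability distributions $P_1,\dots,P_m$, and assume throughout that their ratios are bounded. Put

$$b_{ik}=\operatorname{ess\,inf}\,p_i/p_k,\qquad B=(b_{ik}).$$

For a prior $w$ and a classification rule $\delta$, Rukhin [10] obtained the inequality

$$\rho(\delta)=\sum_i w_iP_i(\delta\ne i)\ \ge\ 1-\langle B^{-1}e,w\rangle\qquad\text{if }(B^{\mathrm T})^{-1}w\ge0, \tag{1.1}$$

where $e=(1,\dots,1)^{\mathrm T}$. For symmetric $B$ the same bound appears in the theory of differential privacy [6].

The proof of (1.1) is valid whenever $B$ is invertible. According to [10, Proposition 2.1] this is always so, and $B^{-1}$ is an M-matrix; in particular its off-diagonal entries are nonpositive. The argument given there rests on the inequalities

$$b_{ij}b_{jk}\le b_{ik},\qquad b_{ik}b_{ki}<1\quad(i\ne k).$$

These imply the M-matrix property only for $m\le3$ (Johnson and Smith [7]; see also [14]), and for $m=5$ they allow a singular matrix [8, Example 2.2.7]. We therefore ask which statistical models have a nonsingular $B$, however many of their members are taken as hypotheses.

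Consider a family $p_\theta$ with bounded pairwise ratios, indexed by an open convex set $\Theta\subset\mathbb R^r$, and write $b(\theta,\eta)=\operatorname{ess\,inf}p_\theta/p_\eta$. Call the family *projective* if

$$b(\theta,\zeta)=b(\theta,\eta)\,b(\eta,\zeta)\qquad\text{whenever }\eta\in[\theta,\zeta]. \tag{1.2}$$

This holds when the likelihood ratio is monotone along every segment. Exponential and linear mixture families generated by a bounded statistic are projective, and so are random samples from them.

For $r=1$ the answer is classical: $B$ is a Green's matrix, and its inverse is a tridiagonal M-matrix once the parameters are put in increasing order. Our main result is that for every projective family with $r=2$, the matrix $B$ is a *P-matrix*, that is, all its principal minors are positive. This is best possible in two respects. Every nondegenerate exponential or linear mixture family with $r\ge2$ has four members for which $B^{-1}$ is not an M-matrix. If $r\ge3$ and the convex support lies in a certain open dense set of convex bodies, some subfamily has a singular $B$.

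The closest earlier results concern symmetric distances. A planar metric that is continuous and additive along segments satisfies a Crofton formula (Ambartzumian [4], Alexander [1]). Its finite subsets thus embed in $\ell_1$, and the matrix $(\exp(-d_{ik}))$ is positive definite (Schoenberg [13]; see Meckes [9]). However, $-\log b$ is usually not symmetric. Up to a difference $\kappa(\theta)-\kappa(\eta)$, it is an asymmetric norm for exponential families and a reversed Funk metric for mixtures. In general no such difference makes these distances symmetric [3]. Oriented Crofton formulas have been considered [2], but to our knowledge nonsingularity in the nonsymmetric case has not been established.

The idea is that, after rows and columns are rescaled, $B$ is assembled from two symmetric positive semidefinite matrices. Of each pair of transposed entries, one comes from the first matrix and one from the second. This is proved in §2, and the statistical conclusions are drawn in §3.

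## 2. P-matrices and projective distances

The three propositions of this section do not involve probability. A *projective distance* on an open convex set $\Theta$ is a real function $d$ on $\Theta\times\Theta$ such that

$$d(\theta,\zeta)\le d(\theta,\eta)+d(\eta,\zeta),\qquad\text{with equality if }\eta\in[\theta,\zeta].$$

In particular $d(\theta,\theta)=0$. Neither symmetry nor continuity is assumed. Given points $\theta_1,\dots,\theta_m$, write $d_{ik}=d(\theta_i,\theta_k)$. For a fixed base index $j$ put

$$g_{ik}=d_{ij}+d_{jk}-d_{ik}. \tag{2.1}$$

For symmetric $d$ this is twice the Gromov product.

Below $\|\cdot\|$ is the $\ell_1$-norm, $u^\pm$ are the positive and negative parts of a vector, and $\wedge$ is the coordinatewise minimum.

**Proposition 2.1.** *Let $d$ be a projective distance on an open convex set $\Theta\subset\mathbb R^2$, and let $\theta_1,\dots,\theta_m\in\Theta$ be distinct. There are vectors $v_1,\dots,v_m$ in some $\mathbb R^N$ with the following property. For any base index $j$, put $u_i=v_i-v_j$. Then for all $i,k$ the numbers*

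$$\|u_i^+\wedge u_k^+\|\qquad\text{and}\qquad\|u_i^-\wedge u_k^-\|$$

*equal $g_{ik}$ and $g_{ki}$, in one order or the other.*

*Proof.* Choose a compact convex polygon $Q\subset\Theta$ with all $\theta_i$ in its interior. Arcs of $\partial Q$ are always taken counterclockwise. For $i\ne k$, let $\xi_{ik}$ be the point where the ray from $\theta_i$ through $\theta_k$ meets $\partial Q$. The functions $\phi_i=d(\theta_i,\cdot)$ satisfy

$$\phi_i(\xi_{ik})-\phi_k(\xi_{ik})=d_{ik}. \tag{2.2}$$

List the distinct points among the $\xi_{ik}$ counterclockwise as $\zeta_1,\dots,\zeta_N$, let $\zeta_{N+1}=\zeta_1$, and define

$$v_i(n)=\phi_i(\zeta_{n+1})-\phi_i(\zeta_n).$$

We identify the coordinate $n$ with the arc from $\zeta_n$ to $\zeta_{n+1}$.

The first step is the crossing inequality that also underlies [1, 4]:

$$v_i\le v_k\quad\text{on the arc from }\xi_{ik}\text{ to }\xi_{ki}. \tag{2.3}$$

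Indeed, this arc and its chord bound a convex polygon. For a coordinate $n$ within the arc, the points $\theta_i,\theta_k,\zeta_n,\zeta_{n+1}$ lie on the boundary of that polygon in this cyclic order. Hence the segments $[\theta_i,\zeta_n]$ and $[\theta_k,\zeta_{n+1}]$ have a common point $\eta$, and

$$\begin{aligned}\phi_i(\zeta_n)+\phi_k(\zeta_{n+1})&=d(\theta_i,\eta)+d(\eta,\zeta_n)+d(\theta_k,\eta)+d(\eta,\zeta_{n+1})\\&\ge\phi_i(\zeta_{n+1})+\phi_k(\zeta_n).\end{aligned}$$

This is (2.3).

Now fix $j$ and put $\psi_i=\phi_i-\phi_j$. The sum of the coordinates of $u_i$ over an arc is the increment of $\psi_i$ along it. If $i=j$ or $k=j$, all four numbers in the statement vanish. If $i=k\ne j$, then (2.2) and (2.3) give

$$\|u_i^+\|=\|u_i^-\|=\psi_i(\xi_{ij})-\psi_i(\xi_{ji})=d_{ij}+d_{ji}=g_{ii}.$$

Suppose that $i,j,k$ are distinct. Interchanging $i$ and $k$ if necessary, assume that $\theta_j,\theta_i,\theta_k$ are collinear or form a counterclockwise triangle. Then the points

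$$\xi_{ji},\ \xi_{jk},\ \xi_{ik},\ \xi_{ij},\ \xi_{kj},\ \xi_{ki}$$

occur in this order during one circuit of $\partial Q$. For a triangle this holds because the six extensions of its sides do not cross, so they meet $\partial Q$ in the order of their directions. In the collinear case, three cyclically consecutive points of the list coincide with one end of the chord and the other three with the other end.

By (2.3), the following inequalities hold on the six arcs, some of which may be empty.

| Arc | Inequalities |
|---|---|
| $\xi_{ji}$ to $\xi_{jk}$ | $u_k\le0\le u_i$ |
| $\xi_{jk}$ to $\xi_{ik}$ | $0\le u_k\le u_i$ |
| $\xi_{ik}$ to $\xi_{ij}$ | $0\le u_i\le u_k$ |
| $\xi_{ij}$ to $\xi_{kj}$ | $u_i\le0\le u_k$ |
| $\xi_{kj}$ to $\xi_{ki}$ | $u_i\le u_k\le0$ |
| $\xi_{ki}$ to $\xi_{ji}$ | $u_k\le u_i\le0$ |

Only the second and third arcs contribute to $u_i^+\wedge u_k^+$. Therefore, by (2.2),

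$$\|u_i^+\wedge u_k^+\|=[\psi_k(\xi_{ik})-\psi_k(\xi_{jk})]+[\psi_i(\xi_{ij})-\psi_i(\xi_{ik})]=d_{ij}+d_{jk}-d_{ik}.$$

In the same way the last two arcs give

$$\|u_i^-\wedge u_k^-\|=[\psi_k(\xi_{kj})-\psi_k(\xi_{ki})]+[\psi_i(\xi_{ki})-\psi_i(\xi_{ji})]=d_{kj}+d_{ji}-d_{ki}.\qquad\square$$

We shall use a classical fact. If $a_1,\dots,a_m\in\mathbb R^N$, $c\in\mathbb R^m$, and $Z$ has independent Cauchy coordinates of scale $1/2$, then

$$\sum_{i,k}c_ic_k\exp\bigl(-\tfrac12\|a_i-a_k\|\bigr)=\mathbb E\,\Bigl|\sum_ic_i\exp\bigl(\sqrt{-1}\,\langle a_i,Z\rangle\bigr)\Bigr|^2\ge0. \tag{2.4}$$

Since $Z$ has a positive density, the form vanishes only if the $c_i$ sum to zero over each group of equal vectors $a_i$.

For a nonempty index set $S$, let $B_S$ denote the corresponding principal submatrix of $B$.

**Proposition 2.2.** *In the setting of Proposition 2.1, suppose that $d_{ik}+d_{ki}>0$ for $i\ne k$. Let $b_{ik}=\exp(-d_{ik})$, and let $D$ be the diagonal matrix with entries*

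$$D_{ii}=\sum_j b_{ji}/b_{ij}. \tag{2.5}$$

*Then $DB+B^{\mathrm T}D$ is positive definite, and*

$$0<\det B_{S'}\le\det B_S\le1\qquad\text{for }\emptyset\ne S\subset S'. \tag{2.6}$$

*Proof.* Fix $j$ and let $E$ have entries $E_{ik}=\exp g_{ik}=b_{ik}/(b_{ij}b_{jk})$. By Proposition 2.1,

$$E+E^{\mathrm T}=E^++E^-,$$

where

$$E^\pm_{ik}=\exp\|u_i^\pm\wedge u_k^\pm\|=\exp\bigl(\tfrac12\|u_i^\pm\|+\tfrac12\|u_k^\pm\|-\tfrac12\|u_i^\pm-u_k^\pm\|\bigr).$$

Both $E^+$ and $E^-$ are positive semidefinite by (2.4). Moreover $u_j^+=0$, whereas $\|u_i^+\|=d_{ij}+d_{ji}>0$ for $i\ne j$. Thus $u_j^+$ differs from every other $u_i^+$, and

$$\langle x,Ex\rangle\ge0,\qquad\text{with strict inequality if }x_j\ne0. \tag{2.7}$$

Substituting $x_i=b_{ji}c_i$, we obtain

$$\sum_{i,k}\frac{b_{ji}}{b_{ij}}\,b_{ik}c_ic_k\ge0,\qquad\text{with strict inequality if }c_j\ne0.$$

Summation over $j$ shows that $\langle c,DBc\rangle>0$ for $c\ne0$. Consequently every real eigenvalue of $D_SB_S$ is positive, and $\det B_S>0$.

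Finally let $j\notin S$, take $j$ as the base index, and put $x=E_S^{-1}e$. Schur's determinant formula and (2.7) give

$$\frac{\det B_{S\cup\{j\}}}{\det B_S}=1-\sum_{i,k\in S}b_{ji}(B_S^{-1})_{ik}b_{kj}=1-\langle e,E_S^{-1}e\rangle=1-\langle x,E_Sx\rangle\le1.$$

Since $b_{ii}=1$, this proves (2.6). $\square$

The proposition applies to every positive multiple of $d$. In the terminology of [8], the magnitude $\langle B^{-1}e,e\rangle$ is therefore defined at every scale for every finite subset of an asymmetrically normed plane or of a planar Funk geometry.

We turn to higher dimensions. For a compact convex set $K\subset\mathbb R^r$ with support function $h_K$, the function $h_K(\eta-\theta)$ is a projective distance. With the origin as base point, (2.1) becomes

$$\gamma_K(\theta,\eta)=h_K(-\theta)+h_K(\eta)-h_K(\eta-\theta).$$

This is unchanged by translations of $K$, and $\gamma_{-K}(\theta,\eta)=\gamma_K(\eta,\theta)$. A *convex body* is a compact convex set with nonempty interior. Let $\mathscr K_r$ be the set of convex bodies $K\subset\mathbb R^r$ such that $\det(\gamma_K(\eta_i,\eta_k))<0$ for some finite list of points $\eta_i$.

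**Proposition 2.3.** *For $r\ge3$, the set $\mathscr K_r$ is open and dense among convex bodies in the Hausdorff metric.*

*Proof.* Openness follows from the continuity of $h_K$ in $K$.

Let $K_0$ be a convex body. Its support function is differentiable almost everywhere. We can therefore choose an orthonormal basis $e_1,\dots,e_r$ such that the faces of $K_0$ with outer normals $\pm e_3$ are single points. Put

$$F=\operatorname{conv}\{0,e_1,e_2\},\qquad K=K_0+\tau\operatorname{conv}\bigl((F+e_3)\cup(-F-e_3)\bigr).$$

It suffices to show that $K\in\mathscr K_r$ for every $\tau>0$. The faces of $K$ with outer normals $\pm e_3$ are translates of $\pm\tau F$.

Divide $\{1,\dots,3L\}$ into three consecutive groups of size $L$. Let $y_n=e_1$ in the first and third groups, and $y_n=e_1+e_2$ in the second. Define a symmetric matrix $H$ by

$$H_{nn}=\gamma_K(y_n,y_n),\qquad H_{nl}=H_{ln}=\tau\gamma_F(y_n,y_l)\quad(n<l).$$

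Since $h_F(z)=\max(0,z_1,z_2)$, the entries joining the first group to the second are $0$, and all other off-diagonal entries are $\tau$. Let $c$ equal $1$ on the first two groups and $-1$ on the third. Then

$$\langle c,Hc\rangle=\tau\bigl(3L(L-1)-4L^2\bigr)+O(L),$$

which is negative for large $L$. Fix such an $L$. The symmetric matrix $H$ is not positive semidefinite, so $\det H_I<0$ for some index set $I$.

Form the matrix of $\gamma_K$ on the points $ne_3$ and $ne_3+\varepsilon y_n$, $n\in I$. For each $n$, subtract the row and the column of the first point from those of the second. We claim that, as $\varepsilon\downarrow0$, the result is

$$\begin{pmatrix}G&O(\varepsilon)\\O(\varepsilon)&\varepsilon H_I+o(\varepsilon)\end{pmatrix},\qquad G_{nl}=\bigl(h_K(e_3)+h_K(-e_3)\bigr)\min(n,l).$$

The formula for $G$ is immediate, and the off-diagonal blocks are $O(\varepsilon)$ because $h_K$ is Lipschitz. With $a=(l-n)e_3$, the $(n,l)$ entry of the last block is

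$$h_K(a-\varepsilon y_n)+h_K(a+\varepsilon y_l)-h_K(a+\varepsilon(y_l-y_n))-h_K(a).$$

For $n=l$ this equals $\varepsilon H_{nn}$. For $a\ne0$, the directional derivative of $h_K$ at $a$ is the support function of the face of $K$ with outer normal $a$ [12, Theorem 1.7.2]. Up to $o(\varepsilon)$, the entry is therefore $\varepsilon\tau\gamma_F(y_n,y_l)$ if $n<l$, and $\varepsilon\tau\gamma_{-F}(y_n,y_l)=\varepsilon\tau\gamma_F(y_l,y_n)$ if $n>l$. This proves the claim.

The determinant equals $\varepsilon^{|I|}(\det G\det H_I+o(1))$. As $G$ is positive definite, it is negative for small $\varepsilon$. $\square$

## 3. Main results

We first describe some projective families. Suppose that for $\eta\in[\theta,\zeta]$ the ratios $p_\theta/p_\eta$ and $p_\eta/p_\zeta$ are nondecreasing functions of one real statistic, which may depend on the segment. Their sublevel sets are then nested. Hence the essential infimum of their product is the product of their essential infima, which is (1.2).

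Let $t$ be a bounded statistic with values in $\mathbb R^r$, and let $p_0$ be a positive density. Write $C$ for the support of the distribution of $t$ and $K=\operatorname{conv}C$ for the *convex support*. Consider

$$p_\theta\propto p_0\exp\langle\theta,t\rangle\qquad\text{or}\qquad p_\theta\propto p_0\,(1+\langle\theta,t\rangle/\alpha)^\alpha,\quad\alpha\ne0. \tag{3.1}$$

In the first case $\Theta=\mathbb R^r$. In the second, $\Theta$ consists of all $\theta$ for which $1+\langle\theta,\cdot\rangle/\alpha$ is positive on $K$; the value $\alpha=1$ gives the linear mixture families. In both cases $p_\theta/p_\eta$ and $p_\eta/p_\zeta$ are nondecreasing functions of $p_\theta/p_\zeta$, so the family is projective. We call it *nondegenerate* if $K$ has interior points. Distinct parameters then give distinct distributions.

For independent observations the functions $b$ multiply. Thus (1.2) also holds for independent observations from several projective families with a common parameter.

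**Theorem 3.1.** *Let $P_1,\dots,P_m$ be distinct members of a projective family with $r=2$. Then $B$ is a P-matrix, its principal minors satisfy (2.6), and $DB+B^{\mathrm T}D$ is positive definite for the matrix $D$ in (2.5).*

*In particular, these conclusions hold for distinct densities with bounded ratios, and for i.i.d. samples of any size from them, under either of the following conditions:*

(i) *the densities $p_i$ span a space of dimension at most three;*

(ii) *the functions $\log(p_i/p_1)$ and the constants span a space of dimension at most three.*

*Proof.* The essential infimum of a product of positive functions is at least the product of their essential infima. Together with (1.2), this shows that $d=-\log b$ is a projective distance. If $b_{ik}b_{ki}=1$, then $p_i/p_k$ is constant and $P_i=P_k$. Hence Proposition 2.2 applies.

Under (i), the bounded functions $p_i/p_1-1$ have mean zero under $P_1$ and span a space of dimension at most two. Taking two functions that span this space as the coordinates of $t$ places the $p_i$ in a family (3.1) with $p_0=p_1$, $r=2$ and $\alpha=1$. Under (ii) they lie in the same way in an exponential family with $r=2$. $\square$

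The theorem covers all positive distributions on three points, mixtures of three fixed distributions with positive weights, and logistic regression with two coefficients. It also covers the location-scale Cauchy family, and the Student family with $\nu$ degrees of freedom, truncated to any fixed set of positive measure. For these take $\alpha=-(\nu+1)/2$, $p_0\propto(1+x^2)^\alpha$ and $t=(2x,x^2-1)/(1+x^2)$.

A similar decomposition is available under a shape condition, with no restriction on the number of parameters.

**Theorem 3.2.** *Let $p_1,\dots,p_m$ be positive densities of distinct distributions on a subset of the real line, with bounded ratios. Suppose that for each pair $i,k$, one of $p_i/p_k$ and $p_k/p_i$ is unimodal, that is, nondecreasing and then nonincreasing, either part being allowed to be empty. Then $B$ is a P-matrix.*

*Proof.* After deleting a null set we may assume that $b_{ik}=\inf p_i/p_k$. For each of the $N=m(m-1)$ ordered pairs, choose a sequence of sample points along which this infimum is approached. Pass to a subsequence along which the $N$ points keep the same weak order and all the functions $\log(p_i/p_1)$ converge at each of them. The limits are vectors $f_i\in\mathbb R^N$ such that

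$$\log b_{ik}=\min_n\,\bigl(f_i(n)-f_k(n)\bigr),$$

and one of the sequences $\pm(f_i-f_k)$ is unimodal.

Put $\kappa_i=(f_i(1)+f_i(N))/2$ and $a_i=(f_i(N)-f_i(1))/2$, and let $v_i$ be the vector of successive differences of $f_i$. The sequence $f_i-f_k-\kappa_i+\kappa_k$ has end values $\mp(a_i-a_k)$. If it is unimodal, its minimum is $-|a_i-a_k|$ and its maximum is $\frac12\|v_i-v_k\|$. Otherwise the same is true of its negative. Hence $\tilde b_{ik}=b_{ik}\exp(\kappa_k-\kappa_i)$ satisfies

$$\tilde b_{ik}+\tilde b_{ki}=\exp(-|a_i-a_k|)+\exp\bigl(-\tfrac12\|v_i-v_k\|\bigr).$$

The $v_i$ are distinct because $b_{ik}b_{ki}<1$, so this matrix is positive definite by (2.4). As in Proposition 2.2, the principal minors of $(\tilde b_{ik})$ are positive, and they equal those of $B$. $\square$

The next theorem shows that the conclusion of Theorem 3.1 cannot be strengthened to the M-matrix property, and that the dimension cannot be raised.

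**Theorem 3.3.** *Consider a nondegenerate family (3.1) and an open ball $U\subset\Theta$ centered at $0$.*

(a) *If $r\ge2$, then $U$ contains four distinct parameters for which $B^{-1}$ exists and has a positive off-diagonal entry.*

(b) *If $r\ge3$ and $K$ belongs to the open dense set $\mathscr K_r$, then $U$ contains a finite set of distinct parameters with $\det B<0$, and another with $\det B=0$.*

*Proof.* (a) Choose $v$ such that $\langle v,\cdot\rangle$ attains its maximum over $K$ at a single point $t_*$. This point belongs to $C$. Choose $l\ne0$ orthogonal to the segment joining $t_*$ to an interior point of $K$. Then $\langle l,\cdot\rangle$ attains neither its maximum nor its minimum at $t_*$.

For small $\lambda>0$ take $\theta_0=0$, $\theta_1=-\lambda v$, $\theta_2=\lambda l$ and $\theta_3=\lambda v$. The likelihood ratios are continuous functions of $t$ on the compact set $C$. Both $p_1/p_0$ and $p_0/p_3$ have $t_*$ as their only minimizer, while neither $p_0/p_2$ nor $p_2/p_0$ is minimized there. The numbers $s_{ik}=b_{ik}-b_{i0}b_{0k}$ therefore satisfy

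$$s_{13}=0,\qquad s_{12}>0,\qquad s_{23}>0.$$

The four parameters are coplanar, so $\det B>0$ by Theorem 3.1. Inverting the Schur complement $(s_{ik})_{i,k=1}^3$ gives

$$(B^{-1})_{13}=s_{12}s_{23}/\det B>0.$$

(b) Let $\eta_1,\dots,\eta_n$ satisfy $\det(\gamma_K(\eta_i,\eta_k))<0$. These points are necessarily distinct and nonzero. Take $\theta_0=0$ as the base point and put $\theta_i=\lambda\eta_i$. Up to an additive constant, $\log(p_i/p_0)=\lambda\langle\eta_i,t\rangle+O(\lambda^2)$ uniformly on $C$. The constants cancel in (2.1), so that

$$g_{ik}=\lambda\gamma_K(\eta_i,\eta_k)+O(\lambda^2).$$

By Schur's formula,

$$\det B=\Bigl(\prod_{i=1}^n b_{i0}b_{0i}\Bigr)\det\bigl(\exp g_{ik}-1\bigr)_{i,k=1}^n,$$

which is negative for small $\lambda>0$.

The set of ordered $(n+1)$-tuples of distinct points of $U$ is connected, and $\det B$ is continuous on it. The determinant is positive for coplanar tuples by Theorem 3.1, so it vanishes somewhere. $\square$

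Some condition on $K$ is needed in (b). For the half-ball $K=\{|t|\le1,\ t_r\ge0\}$, where $|\cdot|$ is the Euclidean norm,

$$\exp(-h_K(\theta))+\exp(-h_K(-\theta))=\exp(-|\theta|)+\exp(-|(\theta_1,\dots,\theta_{r-1})|).$$

This is a strictly positive definite function. For an exponential family, $B$ is diagonally similar to $(\exp(-h_K(\theta_k-\theta_i)))$, so with this support it is a P-matrix in every dimension. We do not have a description of all the exceptional bodies.

In the following two examples we omit normalizing constants, which changes $B$ only by a positive diagonal similarity.

First take the distributions on three points proportional to $(1,1,1)$, $(2,1,1)$, $(1,2,1)$ and $(2,2,1)$. The matrix of minimal ratios is

$$A=\frac12\begin{pmatrix}2&1&1&1\\2&2&1&1\\2&1&2&1\\2&2&2&2\end{pmatrix}.$$

Here $\det A=1/8$, and the last row of $A^{-1}$ is $(2,-2,-2,2)$, so $A^{-1}$ is not an M-matrix. Also $a_{12}a_{24}a_{41}\ne a_{14}a_{42}a_{21}$, so no rescaling of rows and columns makes $A$ symmetric.

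Next let $0<s<1$, and take the eight distributions on four points proportional to the permutations of $(1,s,s,s)$ and of $(s,1,1,1)$. With $J$ the $4\times4$ matrix of ones,

$$A=\begin{pmatrix}(1-s)I+sJ&sJ\\J-(1-s)I&(1-s)I+sJ\end{pmatrix}.$$

Splitting $\mathbb R^4$ into the constant vectors and their orthogonal complement gives

$$\det B=(1-s)^6\bigl[(1+3s)^2-4s(3+s)\bigr]=(1-s)^7(1-5s).$$

Thus $B$ is singular at $s=1/5$, and "three" cannot be replaced by "four" in either condition of Theorem 3.1.

We conclude by returning to the error probability. When $B$ is singular, the priors of the form $B^{\mathrm T}y$, $y\ge0$, have measure zero. Under the conditions of Theorem 3.1 or 3.2 they form a nondegenerate simplex whose vertices are the normalized rows of $B$. Hence (1.1) applies to the positive fraction

$$\det B\Big/\prod_i\sum_kb_{ik}$$

of all priors, by volume. Positivity of the other principal minors selects a unique subfamily for every prior.

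**Corollary 3.4.** *Under the conditions of Theorem 3.1 or 3.2, for every prior $w$ there is exactly one nonempty set $S$ such that $y=(B_S^{\mathrm T})^{-1}w_S$ has positive coordinates and*

$$\sum_{i\in S}y_ib_{ik}\ge w_k\qquad\text{for }k\notin S.$$

*For this set and every classification rule $\delta$,*

$$\rho(\delta)\ge1-\langle B_S^{-1}e,w_S\rangle. \tag{3.2}$$

*The right-hand side is a continuous piecewise linear function of $w$, and it agrees with (1.1) when $(B^{\mathrm T})^{-1}w\ge0$.*

*Proof.* The theorem of Samelson, Thrall and Wesler [11] (see [5, Theorem 3.3.7]) states that for a P-matrix $M$ and any vector $w$, the system

$$y\ge0,\qquad My\ge w,\qquad\langle y,My-w\rangle=0$$

has exactly one solution. Take $M=B^{\mathrm T}$. A set $S$ has the required properties exactly when it is the support of this solution. The solution is linear in $w$ on each of finitely many closed cones covering $\mathbb R^m$, and is therefore continuous. It equals $(B^{\mathrm T})^{-1}w$ when that vector is nonnegative.

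The rest is the duality argument of [10]. Put $z_k=P_k(\delta=k)$. Then $\sum_kb_{ik}z_k\le\sum_kP_i(\delta=k)=1$ for every $i$, and so

$$1-\rho(\delta)=\langle w,z\rangle\le\langle y,Bz\rangle\le\langle y,e\rangle=\langle B_S^{-1}e,w_S\rangle.\qquad\square$$
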